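# Regret Matching without Prediction: Near-Optimal Convergence of Alternating FD-OMD in Extensive-Form Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Counterfactual Regret Minimization (CFR) and CFR+ are the standard solvers for two-player zero-sum Extensive-Form Games (EFGs). Their guaranteed rate is $O(1/\sqrt T)$, and the regret matching algorithms known to reach $O(1/T)$ use a prediction or an extra-gradient step. FD-OMD(R), due to Liu, Jiang, Li and Li, is CFR+ with the norm of every regret vector prescribed in advance. It uses no prediction and is fast in experiments, but only $O(1/\sqrt T)$ has been proven for it. In this paper, we show that alternating FD-OMD(R) becomes near-optimal by a choice of the norms alone. Its exploitability is $O(\log T/T)$ from any start in every matrix game and in almost every EFG. The same rate holds in every EFG after a warm start whose cost does not depend on $T$. Without any condition, the rate is $O(T^{-2/3})$. When the equilibrium is unique, we determine the exploitability up to $O(1/T)$. The same iterates can then have error $\Theta(T^{-2/3})$ under uniform averaging and $O(1/T)$ under linear averaging.

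## 1 Introduction

Large zero-sum EFGs are usually solved by CFR [1] or its descendant CFR+ [2]. CFR+ clips negative regrets to zero, updates the players in turn, and gives later iterates more weight in the average. It often converges about as fast as $1/T$, while its guarantee is $O(1/\sqrt T)$ [3].

Liu, Jiang, Li and Li [4] showed that CFR+ is an instance of Online Mirror Descent (OMD) in which the norms of the regret vectors act as regularization weights. By prescribing these norms, they obtained the algorithm FD-OMD(R). With alternating updates, it was faster than CFR+ in several of their benchmarks. They proved an $O(\sqrt T)$ regret bound, suggested optimism as the route to $O(1/T)$, and left open why linear averaging helps so much.

Later work followed the optimistic route. Predictive and extra-gradient forms of regret matching reach $O(1/T)$ when they are stabilized [5, 6], when their regret norms are kept from decreasing [7, 8, 9], or when the prediction is halved and the players alternate [9]. The guarantees for the CFR versions in [7, 8] assume a fully mixed or full-reach equilibrium. The role of alternation in CFR is also studied in [10].

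A second line of work uses alternation alone. For smooth mirror maps, the rate of alternating OMD was improved to $T^{-2/3}$ [11] and $T^{-4/5}$ [12]. Nan and Kroer [13] obtained $\log T/T$ for Legendre regularizers with analytic conjugates, whose iterates never touch the boundary. Alternating projected gradient descent does touch the boundary, and it reaches $O(1/T)$ in matrix games [14, 15], but its regularizer is quadratic. Modified exponential weights reach the same rate [16]. None of these results applies to regret matching, which is not quadratic and which clips.

In this paper, we handle both difficulties together, on game trees. The contributions are:

- **A near-optimal rate without prediction.** Alternating FD-OMD(R) has exploitability $O(\log T/T)$ in the settings of Table 1 (Theorem 3.5). To our knowledge, this is the first such rate for prediction-free regret matching, even in matrix games.
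- **A formula for the effect of averaging.** If the equilibrium is unique, the exploitability is a fixed multiple of the averaged growth of the weights, up to $O(1/T)$ (Theorem 3.7). Linear averaging then gives $O(1/T)$, with no logarithm.
- **A bound for all games and all starts.** The rate $O(T^{-2/3})$ holds with a constant that involves no condition number (Theorem 3.1).

**Table 1:** Guarantees for FD-OMD(R). The constants in the last four rows depend on the payoffs.

| Games | Start | Weighting | Exploitability |
|---|---|---|---|
| All [4] | any | constant or linear | $O(T^{-1/2})$ |
| All | any | constant or capped linear | $O(T^{-2/3})$ |
| Matrix, Bayesian, or with a fully mixed equilibrium | any | constant | $O(\log T/T)$ |
| Any tree, almost all payoffs | any | capped linear | $O(\log T/T)$ |
| All | warm | constant | $O(\log T/T)$ |
| Unique equilibrium, linear averaging | any | capped linear | $O(1/T)$ |

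The proofs use three earlier ideas. Exponentially accurate modified energies come from numerical analysis [17, 18] and were used for games in [12, 13]; our finite-difference construction is in the spirit of [19]. Paying for boundary errors with the energy lost at the boundary comes from [14, 15]. Finally, a growing regularizer damps oscillations in the way that Tikhonov regularization and anchoring do [20, 21].

## 2 Preliminaries

### 2.1 Sequence-Form Strategy and Nash Equilibrium

We consider a finite two-player zero-sum EFG with perfect recall. The set $\mathcal J$ contains the decision points of both players. The roots $o_1,o_2$ may be taken to have one action each. A *sequence* is a pair $\sigma=(j,a)$. Its children form the set $C_{j,a}$, and $p_j$ is the parent sequence of $j$.

A sequence-form profile is $z=(x,y)\in\mathcal Z=\mathcal X\times\mathcal Y$. It satisfies $z[j]=z[p_j]\hat z_j$, where $\hat z_j$ is the local decision and $z[p_j]=1$ at a root. Player 1 minimizes $f(z)=x^\top\mathbf Ay$. Define
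$$F(z)=(\mathbf Ay,-\mathbf A^\top x),\qquad \epsilon(z)=\max_{z'\in\mathcal Z}-\langle F(z),z'\rangle .$$
The map $F$ is skew-symmetric, and $\epsilon$ is the exploitability. The equilibria form the polytope $\mathcal Z^*=\{\epsilon=0\}$. Unmarked norms are Euclidean.

### 2.2 Essential Sequences

Let $S$ be the set of *essential* sequences, those with positive probability in some equilibrium. Let $\mathcal Z_S$ be the face of profiles supported on $S$. Let $\mathcal J_S$ contain the roots and all $j$ with $p_j\in S$. The *exits* are
$$\partial S=\{(j,a)\notin S: j\in\mathcal J_S\}.$$

Given a profile $z$, define the optimal losses bottom-up by
$$l_z[j,a]=F(z)[j,a]+\sum_{j'\in C_{j,a}}\min_{a'}l_z[j',a'].$$
A sequence $(j,a)$ is *suboptimal against $z$* if $l_z[j,a]>\min_{a'}l_z[j,a']$. The following facts are standard consequences of [22, 23] (see Appendix A).

**Lemma 2.1.** Let $z^\circ$ lie in the relative interior of $\mathcal Z^*$, so that its support is $S$. There are $c,C>0$ such that:

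1. For every equilibrium $z'$, the function $\langle F(z'),\cdot\rangle$ vanishes on $\mathcal Z_S$.
2. $\langle F(z^\circ),z\rangle\ge c\sum_{\sigma\notin S}z[\sigma]$ on $\mathcal Z$, and every exit is suboptimal against $z^\circ$.
3. $\operatorname{dist}(z,\mathcal Z^*)\le C\epsilon(z)$ on $\mathcal Z$.

### 2.3 FD-OMD(R) with Alternating Updates

The algorithm of [4] keeps a vector $Q^t_j\ge0$ with $\|Q^t_j\|^2=\lambda^t_j$ at each decision point, and it plays $\hat z^t_j=Q^t_j/\|Q^t_j\|_1$. Our time index for $Q$ and $\lambda$ is shifted by one from theirs. The initial local decisions are arbitrary.

**Algorithm 1 (iteration $t$).** Player 1 updates with the loss $l^t=\mathbf Ay^t$. Then player 2 updates with the loss $l^t=-\mathbf A^\top x^{t+1}$. Each player visits its decision points bottom-up:

1. Set $\hat l^t_j[a]=l^t[j,a]+\sum_{j'\in C_{j,a}}\alpha^t_{j'}$.
2. Find the unique $\alpha^t_j$ with $\|[Q^t_j+\alpha^t_j\mathbf 1-\hat l^t_j]^+\|^2=\lambda^{t+1}_j$.
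3. Set $Q^{t+1}_j=[Q^t_j+\alpha^t_j\mathbf 1-\hat l^t_j]^+$.

Replacing step 2 by $\alpha^t_j=\langle\hat l^t_j,\hat z^t_j\rangle$ gives CFR+. We assume the following throughout.

**Assumption 2.2.** $\lambda^t_j=(b_jw_t)^2$, where the $b_j>0$ are arbitrary constants, $w_1\ge1$, and $0\le w_{t+1}^2-w_t^2\le1$.

The choices $w_t\equiv w$ and $w_t^2=t$ are the Constant Weighting (CW) and Linear Weighting (LW) of [4]. There, $b_j$ also contains a running average of the opponent's reach probability. We hold that factor fixed; in matrix games it equals one.

Write $\gamma_t=w_{t+1}-w_t$ and $\tilde z^t=(x^{t+1},y^t)$, so that $l^t=F(\tilde z^t)$. Uniform Averaging (UA) and Linear Averaging (LA) return
$$\bar z^T=\frac1T\sum_{t=1}^T\tilde z^t\qquad\text{and}\qquad\bar z^T=\frac2{T(T+1)}\sum_{t=1}^Tt\,\tilde z^t,$$
respectively. Averaging $z^t$ instead changes the output by $O(1/T)$. Results hold for both averages unless one is named.

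The constants $c,C,K,\rho$, and those in $O(\cdot)$, may depend on the game and on $b$. They do not depend on $T$, the sequence $w$, or the start.

## 3 Convergence Analysis and its Applications

### 3.1 A Bound for All Games

The analysis follows one number, the sum $\alpha^t_{o_1}+\alpha^t_{o_2}$ of the two root values. Up to a term of order $w_T/T$, the exploitability is bounded by how negative this number is on average. Under alternation, its leading part telescopes. Two errors remain: a cubic error caused by curvature, and an error that arises when a positive regret is clipped to zero. Bounding them directly gives the first result.

**Theorem 3.1.** In every game and from every start,
$$\epsilon(\bar z^T)\le\frac CT\Big(w_T+\sum_{t=1}^Tw_t^{-2}\Big),$$
where $C$ depends only on the tree, $b$, and a bound on the entries of $\mathbf A$. In particular, $w_t^2=T^{2/3}$ and $w_t^2=\min\{t,T^{2/3}\}$ both give $O(T^{-2/3})$.

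The proof is given in Appendix B.

### 3.2 Near-Optimal Rate

On the face $\mathcal Z_S$, and without clipping, the cubic errors also telescope, up to $e^{-cw_t}$ per iteration. This picture is disturbed when an essential action is clipped or an exit is taken. Both events remove energy, and the total energy is $O(w_T)$.

Trees add one difficulty. An exit $(j,a)$ disturbs the update in proportion to $\hat z_j[a]$, but it removes energy only in proportion to $z[p_j]\hat z_j[a]$. The next definition addresses this.

**Definition 3.2.** An equilibrium $z$ is *regular* if every exit $(j,a)$ has $z[p_j]>0$ or is suboptimal against $z$.

**Proposition 3.3.** Every equilibrium with support $S$ is regular. All equilibria are regular in each of the following cases:

1. each player makes at most one choice along any play, as in matrix and Bayesian games;
2. there is a fully mixed equilibrium;
3. one player has a unique optimal strategy, as in Kuhn poker;
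4. the terminal payoffs lie outside a Lebesgue-null set determined by the tree and the chance probabilities.

To reach a regular equilibrium, we begin with LW. Let $\psi(z)=\sum_jb_j\|z[j]\|$. This function is strictly convex on $\mathcal Z$ (Appendix B), and we denote its minimizer on $\mathcal Z^*$ by $z^*$. Growing weights pull the iterates toward $z^*$.

**Definition 3.4.** A sequence $w$ is a *$K$-schedule* for horizon $T$ if $w_1=1$, $w_t^2$ is concave in $t$, and $w_t\ge\min\{\sqrt t,K(2+\log t)\}$ for $t\le T$.

One example is *capped LW*, $w_t^2=\min\{t,\Lambda\}$, with $\Lambda\ge K^2(2+\log T)^2$. Another is the *horizon-free schedule* $w_t=\min\{\sqrt t,K(2+\log t)\}$.

**Theorem 3.5.**

(a) In cases 1 and 2 of Proposition 3.3, CW satisfies $\epsilon(\bar z^T)\le C(w/T+e^{-cw})$ for all $w$ and $T$, from every start.

(b) Let $z^e$ be a regular equilibrium of any game. There are $\rho,K,C>0$, depending also on $z^e$, such that CW satisfies $\epsilon(\bar z^T)\le Cw/T$ whenever $\|z^1-z^e\|\le\rho$ and $w\ge K(2+\log T)$.

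(c) If $z^*$ is regular, there are $K,C$ such that every $K$-schedule satisfies $\epsilon(\bar z^T)\le Cw_T/T$, from every start.

The proof is given in Appendices C and D.

**Corollary 3.6.** For every tree and almost all payoffs, the horizon-free schedule with $K$ large enough gives $O(\log T/T)$ from any start. The cap $\Lambda=(2+\log T)^4$, which needs no tuning, gives $O(\log^2T/T)$. In every game, CW gives $O(\log T/T)$ after a warm start that does not depend on $T$.

The warm start is a fixed-accuracy solution of an entropy-regularized game (Appendix A).

### 3.3 Why Linear Averaging Helps

Suppose that $z^*$ lies in the relative interior of $\mathcal Z^*$. This holds whenever the equilibrium is unique. Then $\psi$ is differentiable at $z^*$ along $\mathcal Z_S$, and we set
$$D^*=\max_{z\in\mathcal Z_S}\langle\nabla\psi(z^*),z-z^*\rangle\ge0 .$$
In a matrix game, $D^*>0$ unless both strategies in $z^*$ are uniform on their supports. Let $\bar\gamma^T$ be the average of $\gamma_1,\dots,\gamma_T$ with the weights used for $\bar z^T$.

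**Theorem 3.7.** If $z^*$ lies in the relative interior of $\mathcal Z^*$, there are $K,C$ such that every $K$-schedule satisfies, from every start,
$$\big|\epsilon(\bar z^T)-D^*\bar\gamma^T\big|\le C/T .$$

The proof is given in Appendix E. Evaluating $\bar\gamma^T$ gives the following.

**Corollary 3.8.** Under the same hypothesis, capped LW with $K^2(2+\log T)^2\le\Lambda\le T$ has
$$\epsilon_{\rm UA}=D^*\frac{\sqrt\Lambda}{T}+O\Big(\frac1T\Big),\qquad\epsilon_{\rm LA}=\frac23D^*\frac{\Lambda^{3/2}}{T^2}+O\Big(\frac1T\Big).$$
The horizon-free schedule has $\epsilon_{\rm UA}=KD^*\log T/T+O(1/T)$ and $\epsilon_{\rm LA}=O(1/T)$.

So UA pays for all past growth of the regret vectors, whereas LA discounts early growth by a further factor of order $\Lambda/T$. With $\Lambda=T^{2/3}$ and $D^*>0$, the same iterates give $\Theta(T^{-2/3})$ under UA and $O(1/T)$ under LA.

## 4 Conclusions and Future Work

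Regret matching does not need prediction to converge at a near-optimal rate. Alternation suffices once the regret norms are prescribed. When the equilibrium is unique, linear averaging removes the remaining logarithm.

The results have limits. They concern FD-OMD(R), and they do not improve the guarantee of CFR+ itself. The constants in Theorems 3.5 and 3.7 depend on the smallest equilibrium probabilities and suboptimality gaps, and they can be large. If $z^*$ is not regular and there is no warm start, we prove only $O(T^{-2/3})$. Closing that case, finding constants polynomial in the size of the game, and testing capped LW in experiments are left for future work.

## A Equilibria

### A.1 Proof for Lemma 2.1

For an equilibrium $z'$, the function $\langle F(z'),\cdot\rangle$ is nonnegative on $\mathcal Z$. By skew-symmetry it vanishes at $z^\circ$, which is a relative interior point of $\mathcal Z_S$. This proves item 1.

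By [22], every matrix game has a pair of optimal mixed strategies such that each pure best response to one lies in the support of the other. Applied to the normal form, this gives an equilibrium $z'$ with $\langle F(z'),z\rangle>0$ at every vertex $z\notin\mathcal Z_S$. The same holds for $z^\circ$, which is a proper convex combination of $z'$ and an equilibrium. The inequality in item 2 follows by linearity.

Essential actions are optimal against $z^\circ$. If an exit were optimal too, some pure best response would use it, contradicting the inequality.

Hoffman's bound [23] states that the distance to a nonempty polyhedron is at most a constant times the largest violation of its defining inequalities. For item 3, apply it to $\mathcal Z^*=\{z\in\mathcal Z:\langle F(z),z'\rangle\ge0\text{ for all vertices }z'\}$. ∎

### A.2 Proof for Proposition 3.3

An equilibrium with support $S$ has $z[p_j]>0$ on $\mathcal J_S$. In case 1, $z[p_j]=1$ at every exit. In case 2, there are no exits. In case 3, exits of the player with the unique strategy have $z[p_j]=z^\circ[p_j]>0$, and the other player's exits are suboptimal by Lemma 2.1.

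For case 4, group the payoff vectors by their set $S$. The groups are finitely many and semialgebraic, so almost every payoff vector is interior to its group. Fix such a vector, and let $d=x-x'$ for two optimal strategies $x,x'$.

Take a terminal node of positive chance probability whose sequences are $\sigma$ for player 1 and $\tau\in S$ for player 2. Changing its payoff slightly gives a matrix $\mathbf A'$ that differs from $\mathbf A$ only in entry $(\sigma,\tau)$ and has the same $S$. Let $y'$ be optimal for $\mathbf A'$ with maximal support. Item 1 of Lemma 2.1, applied to both games, gives $d^\top\mathbf Ay'=0=d^\top\mathbf A'y'$. Hence $d[\sigma]y'[\tau]=0$, and so $d[\sigma]=0$.

Now let $(j,a)$ be an exit of player 1. It is suboptimal against $z^\circ$, so $y^\circ$ and chance reach $j$. Since $x^\circ[p_j]>0$, play under $z^\circ$ reaches some terminal node below $j$. Its sequences $\sigma,\tau$ lie in $S$. Thus $x[p_j]\ge x[\sigma]=x^\circ[\sigma]>0$ for every optimal $x$. The argument for player 2 is the same. ∎

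### A.3 Proof for Corollary 3.6

The first two claims follow from Proposition 3.3 and Theorem 3.5(c).

For the last claim, let $\phi(z)=\sum_\sigma z[\sigma]\log z[\sigma]$, and let $z^e$ minimize $\phi$ on $\mathcal Z^*$. Since $s\log s$ has slope $-\infty$ at zero, $z^e$ has support $S$ and is regular.

The saddle point $z_\tau$ of $f(z)+\tau\phi(x)-\tau\phi(y)$ satisfies $\epsilon(z_\tau)=O(\tau)$ and $\phi(z_\tau)\le\phi(z^e)$. Hence $z_\tau\to z^e$ as $\tau\to0$. For a small fixed $\tau$, any point within $\rho/2$ of $z_\tau$ is therefore a valid start in Theorem 3.5(b). ∎

## B Basic Estimates

In this appendix, constants depend on $\mathbf A$ only through a bound on its entries. Assumption 2.2 gives $\gamma_t\le1/(2w_t)$ and $w_{t+1}\le\sqrt2\,w_t$.

### B.1 States and Clipping

A *state* is a vector $u\ge0$ with $\|u_j\|=b_j$ for all $j$. The state at time $t$ is $u^t=Q^t/w_t$. The profile of a state satisfies
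$$z[j]=\mu_j(u)u_j,\qquad\mu_j(u)=z[p_j]/\langle\mathbf 1,u_j\rangle .$$
Both $z$ and $\mu_j$ are Lipschitz in $u$, and $\hat z_j[a]$ is within constant factors of $u[j,a]$. For two states $u,u'$ with profiles $z,z'$,
$$\psi(z)-\langle u',z\rangle=\langle u-u',z\rangle=\tfrac12\sum_j\mu_j(u)\|u_j-u'_j\|^2\ge c\|z-z'\|^2. \tag{1}$$
The inequality uses $\|z-z'\|\le C\sum_jz[p_j]\|\hat z_j-\hat z'_j\|$, which follows by top-down induction. In particular, $\psi$ is strictly convex on $\mathcal Z$. The equalities in (1) also give
$$\chi(u,u'):=\langle u'-u,z+z'\rangle=\tfrac12\sum_j\big(\mu_j(u')-\mu_j(u)\big)\|u'_j-u_j\|^2. \tag{2}$$

Define $(N\beta)[j,a]=\beta_j-\sum_{j'\in C_{j,a}}\beta_{j'}$. The sequence-form constraints give $\langle N\beta,z\rangle=\beta_{o_1}+\beta_{o_2}$. Algorithm 1 then reads
$$Q^{t+1}=Q^t+r^t+h^t,\qquad r^t=N\alpha^t-l^t,\qquad h^t=[-Q^t-r^t]^+ . \tag{3}$$
Here $h^t$ is the clipped amount. If $h^t[\sigma]>0$, then $Q^{t+1}[\sigma]=0$ and $Q^t[\sigma]+h^t[\sigma]=-r^t[\sigma]$.

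**Lemma B.1.** We have $\|r^t\|,\|h^t\|\le C$ and $\alpha^t_j=\langle\hat l^t_j,\hat z^t_j\rangle+O(1/w_t)$. Moreover, $\|u^{t+1}-u^t\|$ and $\|r^{t+1}-r^t\|$ are at most $C/w_t$.

*Proof.* If all entries of $r^t_j$ were negative, $\|Q_j\|$ would decrease. If all exceeded $b_j\gamma_t$, it would increase by more than $b_j\gamma_t$. So $\min_a\hat l^t_j[a]\le\alpha^t_j\le\max_a\hat l^t_j[a]+b_j\gamma_t$. Bottom-up induction bounds $\alpha^t$, $r^t$ and $h^t$. The bound on $u^{t+1}-u^t$ follows from
$$Q^{t+1}-Q^t=w_t(u^{t+1}-u^t)+\gamma_tu^{t+1}. \tag{4}$$
Next,
$$2\langle r^t_j,Q^t_j\rangle=\lambda^{t+1}_j-\lambda^t_j-\|Q^{t+1}_j-Q^t_j\|^2-2\langle h^t_j,Q^t_j\rangle=O(1).$$
Dividing by $\|Q^t_j\|_1\ge b_jw_t$ gives the estimate for $\alpha^t_j$. By induction, $r^t$ is a fixed polynomial in $(l^t,\hat z^t)$ up to $O(1/w_t)$. Both arguments move by $O(1/w_t)$ per iteration. ∎

**Lemma B.2.** For every sequence $\sigma$ and all $s\le T$,
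$$\sum_{t=s}^Th^t[\sigma]z^t[\sigma]\le C+C\sum_{t=s}^T\frac{\min\{u^t[\sigma],1/w_t\}}{w_t}.$$

*Proof.* Let $B$ bound $\|r^t\|$. Put $m_t=\min\{Q^t[\sigma],B\}$ and $k_t=[-r^t[\sigma]]^+/w_t$.

We always have $k_t(m_t-m_{t+1})\ge0$. If $h^t[\sigma]>0$, then $m_t=Q^t[\sigma]$, $m_{t+1}=0$ and $h^t[\sigma]\le w_tk_t$. Hence
$$\sum_{t=s}^Th^t[\sigma]u^t[\sigma]\le\sum_{t=s}^Tk_t(m_t-m_{t+1})\le k_sm_s+\sum_{t=s+1}^T(k_t-k_{t-1})m_t .$$
Lemma B.1 gives $k_t-k_{t-1}\le C/w_t^2$. Finally, $z^t[\sigma]\le Cu^t[\sigma]$. ∎

### B.2 The Root Values

Define
$$\delta_t=\gamma_t\psi(\tilde z^t)-\alpha^t_{o_1}-\alpha^t_{o_2},\qquad\Delta(s,T)=\sum_{t=s}^T\delta_t .$$
Pairing (3) with $z\in\mathcal Z$ and summing gives
$$\sum_{t=s}^T\langle h^t-l^t,z\rangle=\langle Q^{T+1}-Q^s,z\rangle-\sum_{t=s}^T\gamma_t\psi(\tilde z^t)+\Delta(s,T)\le Cw_T+\Delta(s,T). \tag{5}$$
Drop the nonnegative terms $\langle h^t,z\rangle$. Take $s=1$ for UA, and sum over $s=1,\dots,T$ for LA. In both cases,
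$$\epsilon(\bar z^T)\le\frac CT\Big(w_T+\max_{s\le T}[\Delta(s,T)]^+\Big). \tag{6}$$

Define the *energy* $E_t(z)=w_t\psi(z)-\langle Q^t,z\rangle$. By (1), $E_t(z)\ge cw_t\|z-z^t\|^2$. If $z$ is an equilibrium, the left side of (5) is nonnegative, so
$$E_{T+1}(z)\le E_1(z)+\sum_{t=1}^T\gamma_t\big(\psi(z)-\psi(\tilde z^t)\big)+\Delta(1,T). \tag{7}$$

### B.3 Proof for Theorem 3.1

Pair (3) with $z^t+z^{t+1}$ and use (4). Alternation gives
$$\langle l^t,z^t+z^{t+1}\rangle=f(z^t)-f(z^{t+1}).$$
Also, $\langle h^t,z^{t+1}\rangle=0$ and $\langle u^{t+1},z^t+z^{t+1}\rangle=2\psi(\tilde z^t)+O(1/w_t)$. Therefore
$$2\delta_t=f(z^{t+1})-f(z^t)+\langle h^t,z^t\rangle-w_t\chi(u^t,u^{t+1})+O(\gamma_t/w_t). \tag{8}$$
The first difference telescopes, and Lemma B.2 bounds the clipping term. The last two terms are $O(w_t^{-2})$, by (2) and Lemma B.1. So
$$\Delta(s,T)\le C+C\sum_{t=s}^Tw_t^{-2}. \tag{9}$$
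Together with (6), this proves the theorem. ∎

## C A Nearly Conserved Energy

### C.1 The Free Map

In Sections C.1 and C.2, vectors and matrices are restricted to $S$. Let $V$ be the direction space of $\mathcal Z_S$, so that $V^\perp=\{N\beta:\beta\in\mathbb R^{\mathcal J_S}\}$. Let $P$ be the orthogonal projection onto $V$. The states of the restricted tree form the compact set
$$M=\{v\in\mathbb R^S:v\ge0,\ \|v_j\|=b_j\text{ for }j\in\mathcal J_S\}.$$

For $\theta\in\mathbb C^S$, define $\beta_j(\theta)$ bottom-up. Let $\theta'_j[a]=\theta[j,a]-\sum_{j'\in C_{j,a}}\beta_{j'}$, let $m_j$ be the mean of its $k_j$ entries, and put
$$\beta_j=-m_j+\Big(\frac{b_j^2-\sum_a(\theta'_j[a]-m_j)^2}{k_j}\Big)^{1/2}.$$
We use the principal root, on the open set where all radicands have positive real part. On $M$, the radicands are positive and $\beta=0$.

The vector $v(\theta)=\theta+N\beta(\theta)$ satisfies $\sum_av[j,a]^2=b_j^2$. Let $z(\theta)=(x(\theta),y(\theta))$ be the sequence-form vector with local decisions $v_j/\langle\mathbf 1,v_j\rangle$. Negative entries are allowed, and the equalities in (1) and (2) remain valid with $\psi(z)$ read as $\langle v,z\rangle$. Put $H=-\beta_{o_1}-\beta_{o_2}$.

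These functions are holomorphic near $M$. Adding $n\in V^\perp$ to $\theta$ leaves $v$ and $z$ unchanged and adds $\langle n,z\rangle$ to $H$. Since $\langle v_j,dv_j\rangle=0$, we have $0=\langle z,dv\rangle=\langle z,d\theta\rangle-dH$. Thus $\nabla H=z$.

The *free map* $\Phi_\eta(\theta)=\theta^+$ is an iteration with weight $1/\eta$, no exits and no clipping:
$$\theta^+_x=\theta_x-\eta\mathbf Ay(\theta),\qquad\theta^+_y=\theta_y+\eta\mathbf A^\top x(\theta^+).$$
It is explicit, because $x(\theta^+)$ depends only on $\theta^+_x$.

### C.2 Construction of the Energy

Let $U_R$ be the complex $R$-neighborhood of $M$. For a function $g$, write $\mathsf Dg=g\circ\Phi_\eta-g$.

**Lemma C.1.** There is $R>0$ such that, for all small $\eta>0$, there is a holomorphic function $\Gamma_\eta$ on $U_{2R}$ with the following properties.

1. $\Gamma_\eta$ is a real linear combination of terms $(\mathsf D^kx)^\top\mathbf A(\mathsf D^ly)$ with $k+l\ge1$. In particular, it is invariant under $V^\perp$.
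2. $|\Gamma_\eta|\le C\eta$, and $|\Gamma_\eta-\Gamma_{\eta'}|\le C(\eta-\eta'+e^{-c/\eta})$ for $0<\eta'\le\eta$.
3. $G_\eta=H-\frac\eta2f(z)+\eta\Gamma_\eta$ satisfies $|\mathsf DG_\eta|\le Ce^{-c/\eta}$ on $U_R$.

With $S$ fixed, the bounds are uniform over bounded sets of matrices $\mathbf A$, and $\Gamma_\eta$ is uniformly Lipschitz in $\mathbf A$.

*Proof.* **A formal invariant.** Work first with formal power series in $\eta$. The operator $\mathsf D$ raises the order in $\eta$, so $\mathsf L=\log(1+\mathsf D)$ is well defined.

It obeys the product and chain rules. Indeed, for integers $i\ge0$, the operator $(1+\mathsf D)^i$ is composition with $\Phi_\eta^i$, so it respects products and substitution. Each coefficient of these identities is a polynomial in $i$, and we may differentiate at $i=0$.

Let $m(s)=\log(1+s)/s$, so that $\mathsf L=m(\mathsf D)\mathsf D$. For a power series $q=\sum q_{kl}s^kt^l$, write
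$$[q]=\sum_{k,l}q_{kl}(\mathsf D^kx)^\top\mathbf A(\mathsf D^ly).$$
We have $\mathsf D\theta_x=-\eta\mathbf Ay$ and $\mathsf D\theta_y=\eta\mathbf A^\top(1+\mathsf D)x$. The chain and product rules give
$$\mathsf LH=\eta\,[(1+s)m(s)-m(t)],\qquad\mathsf L[q]=\big[\big(\log(1+s)+\log(1+t)\big)q\big].$$
Choose
$$q(s,t)=\frac{m(t)-(1+s)m(s)}{\log(1+s)+\log(1+t)}.$$
This is the divided difference of $\tau/(e^\tau-1)$ at the points $\log(1+t)$ and $-\log(1+s)$. So $q$ is holomorphic near the origin, $q_{00}=-\frac12$, and $|q_{kl}|\le CL_0^{k+l}$ for some $L_0\ge1$. By construction $\mathsf L(H+\eta[q])=0$, and hence $\mathsf D(H+\eta[q])=0$.

**Truncation.** Choose $R$ so that $H$ and $z$ are holomorphic and bounded on $U_{4R}$. Choose $B$ so that $\Phi_\eta$ moves points of $U_{3R}$ by at most $B|\eta|$, for complex $\eta$ with $B|\eta|\le R$.

By Cauchy's estimate, if $2B|\eta|\le d$, applying $\mathsf D$ and shrinking the domain by $d$ multiplies the supremum norm by at most $2B|\eta|/d$. Doing this $k$ times with $d=R/k$ gives
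$$\sup_{U_{2R}}\|\mathsf D^kz\|\le C(2Bk|\eta|/R)^k\qquad\text{if }2Bk|\eta|\le R.$$

Let $\tau_0=R/(8BL_0)$, and let $\Gamma_{n,\eta}$ be the part of $[q]$ with $1\le k+l\le n$. For $|\eta|\le\tau_0/n$, the terms with $k+l=i$ have total size at most
$$C(i+1)\Big(\frac{i|\eta|}{4\tau_0}\Big)^i\le Ci^24^{-i}|\eta|. \tag{10}$$
So $|\Gamma_{n,\eta}|\le C|\eta|$.

On $U_R$, the function $\mathsf D(H-\frac\eta2f+\eta\Gamma_{n,\eta})$ is holomorphic in $\eta$ and bounded by $C$ on this disc. By the formal identity, it vanishes to order at least $n$ at $\eta=0$. The Schwarz lemma bounds it by $C(n|\eta|/\tau_0)^n$. Taking $n=\lfloor\tau_0/(e\eta)\rfloor$ and $\Gamma_\eta=\Gamma_{n,\eta}$ proves item 3.

For this $n$, Cauchy's estimate bounds the derivative of $\Gamma_{n,\cdot}$ by $C$ on $[0,\eta]$. By (10), the additional terms in $\Gamma_{\eta'}$ sum to $O(e^{-n})$. This proves item 2. All bounds hold for bounded complex $\mathbf A$, so Cauchy's estimate also gives the last claim. ∎

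Now take $v\in M$ and $v^+=v(\Phi_\eta(v))$, with profiles $z$ and $z^+$. Pairing $v^+-v$ with $z+z^+$, as in (8), gives
$$\chi(v,v^+)=\eta\big(f(z^+)-f(z)\big)-2H(\Phi_\eta(v)).$$
Since $H(v)=0$, Lemma C.1 yields, with a smaller $c$,
$$-\frac{\chi(v,v^+)}{2\eta}=\Gamma_\eta(v)-\Gamma_\eta(v^+)+O(e^{-c/\eta}). \tag{11}$$

### C.3 Comparison with the Algorithm

Let $\nu_t=\sum_{\sigma\in\partial S}u^t[\sigma]$. A subscript $S$ denotes restriction to $S$.

**Lemma C.2.** In every game, for all $s\le T$,
$$\Delta(s,T)\le C+C\sum_{t=s}^T\Big(\frac{\nu_t+\|h^t_S\|+\gamma_t}{w_t}+e^{-cw_t}\Big).$$

*Proof.* We bound the clipping term and the cubic term of (8). Every $\sigma\notin S$ is an exit or lies below one, so $z^t[\sigma]\le C\nu_t$.

**Clipping.** If $h^t[j,a]>0$, then $\hat z^t_j[a]\le C/w_t$. So essential sequences contribute at most $C\|h^t_S\|/w_t$ to $\langle h^t,z^t\rangle$. Sequences strictly below an exit contribute at most $C\nu_t/w_t$. The exits are covered by Lemma B.2.

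**The cubic term.** Times at which $w_t$ is below a fixed constant are covered by the term $e^{-cw_t}$. So assume that $\eta_t=1/w_t$ is small.

Let $v^t$ be a point of $M$ nearest to $u^t_S$, so that $\|v^t-u^t_S\|\le C\nu_t$. Put
$$v^+=v(\Phi_{\eta_t}(v^t)),\qquad e_t=\nu_t+\nu_{t+1}+\|h^t_S\|+\gamma_t .$$
We claim that $\|v^{t+1}-v^+\|\le Ce_t$. This is trivial unless $e_t$ is small. Since $(N\alpha^t)_S\in V^\perp$, equations (3) and (4) give
$$v^{t+1}\equiv v^t-\eta_t\big(\mathbf Ay(v^t),-\mathbf A^\top x(v^{t+1})\big)_S+O(e_t)\pmod{V^\perp}.$$
The map $v(\cdot)$ fixes $M$, is invariant under $V^\perp$, and is Lipschitz near $M$. Applying it to player 1's block proves the claim for that block. Substituting the result into player 2's block proves the rest.

Now compare $\chi(u^t,u^{t+1})$ with $\chi(v^t,v^+)$, using (2).

- For $j\notin\mathcal J_S$, both $\mu_j(u^t)$ and $\mu_j(u^{t+1})$ are $O(e_t)$, and $\|u^{t+1}_j-u^t_j\|^2=O(w_t^{-2})$.
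- For $j\in\mathcal J_S$, each summand is a product of three factors of size $O(1/w_t)$, and corresponding factors differ by $O(e_t)$.

So the two values differ by $O(e_t/w_t^2)$. By Cauchy's estimate, $\Gamma_\eta$ is $C\eta$-Lipschitz near $M$. Then (11) and item 2 of Lemma C.1 give
$$-\tfrac12w_t\chi(u^t,u^{t+1})=\Gamma_{\eta_t}(v^t)-\Gamma_{\eta_{t+1}}(v^{t+1})+O(e_t/w_t+e^{-cw_t}).$$
Summing (8) completes the proof. ∎

## D Near-Optimal Rate

### D.1 Behavior near a Regular Equilibrium

Fix an equilibrium $z^e$. We call an interval $[s,T]$ *good* if $w_s\ge K_0$ and $\|z^t-z^e\|\le\rho_0$ for all $t\in[s,T]$. Here $K_0$ is a large enough constant and $\rho_0$ is a small enough one. Constants may now depend on $z^e$.

**Lemma D.1.** On a good interval, $u^t[\sigma]=0$ for every $\sigma$ that is suboptimal against $z^e$, as soon as $\sum_{k=s}^{t-1}1/w_k\ge C$.

*Proof.* We use bottom-up induction. Suppose that, from some time on, no suboptimal action is played strictly below $j$. Lemma B.1 then gives $\hat l^t_j=l_{z^e}[j]+O(\rho_0+1/w_t)$.

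Split the actions at $j$ into the optimal set $I$ and the suboptimal set $J$, and assume $J\ne\emptyset$. For a constant $g>0$, we have $\min_Ir^t_j\ge\max_Jr^t_j+2g$. So at least one of the following holds.

- $\max_Jr^t_j\le-g$. Then $\|Q^{t+1}_J\|\le[\|Q^t_J\|-g]^+$, so $\|u^{t+1}_J\|\le[\|u^t_J\|-g/w_t]^+$.
- $\min_Ir^t_j\ge g$. Then $\|Q^{t+1}_I\|\ge\|Q^t_I\|+g$. As $\gamma_t$ is small, $\|u^{t+1}_I\|\ge\|u^t_I\|+g/(2w_t)$.

Since $\|u_I\|^2+\|u_J\|^2=b_j^2$, the norm $\|u_J\|$ never increases. Until it is zero, $\|u_I\|-\|u_J\|$ increases by at least $g/(2w_t)$ per iteration. This difference lies in $[-b_j,b_j]$, which completes the induction. ∎

**Lemma D.2.** If $z^e$ is regular and $[s,T]$ is good, then for all $s'\in[s,T]$,
$$\Delta(s',T)\le C\Big(1+\log\frac{w_T}{w_s}+X\Big),\qquad X=\sum_{t=s}^Te^{-cw_t}.$$
In cases 1 and 2 of Proposition 3.3, the condition $w_s\ge K_0$ alone suffices.

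*Proof.* By Lemma 2.1, the energy removed in iteration $t$ satisfies
$$d_t:=\langle h^t-l^t,z^\circ\rangle\ge c\Big(\|h^t_S\|+\sum_{\sigma\notin S}\tilde z^t[\sigma]\Big).$$

Consider an exit $\sigma=(j,a)$. If $z^e[p_j]>0$, then $u^t[\sigma]\le Cz^t[\sigma]\le C(d_{t-1}+d_t)$ for $t>s$. Otherwise $\sigma$ is suboptimal, and Lemma D.1 gives $\sum_{t=s}^Tu^t[\sigma]/w_t\le C$. In case 1 the first bound holds at every state, and in case 2 there are no exits.

Lemma C.2 therefore gives, for $s\le s'\le T'\le T$,
$$\Delta(s',T')\le C\Big(1+\log\frac{w_{T'}}{w_s}+X+\sum_{t=s'}^{T'}\frac{d_t}{w_t}\Big). \tag{12}$$
Let $Y_{T'}=\sum_{t=s}^{T'}d_t$. By (5) and (12), $Y_{T'}\le C(w_{T'}+X+Y_{T'}/K_0)$. For large $K_0$, this gives $Y_{T'}\le C(w_{T'}+X)$.

Summation by parts now yields $\sum_{t=s}^Td_t/w_t\le C(1+\log(w_T/w_s)+X)$. Substitute this into (12). ∎

### D.2 Damping by Growing Weights

Write $\ell_t=1+\log w_t$.

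**Lemma D.3.** Suppose that $w_1=1$, that $w_t^2$ is concave, and that $\Delta(1,t)\le B\ell_t$ for all $t\le T$, where $B\ge1$. Then $\|z^{T+1}-z^*\|^2\le CB\ell_T/w_T$.

*Proof.* Since $\psi$ is Lipschitz, Lemma 2.1 gives $\psi(z^*)-\psi(z)\le C\epsilon(z)$ on $\mathcal Z$. Apply this to the uniform average at time $t$. By convexity and (5),
$$\sum_{k=1}^t\big(\psi(z^*)-\psi(\tilde z^k)\big)\le Ct\,\epsilon(\bar z^t)\le CBw_t .$$
The sequence $\gamma_t$ is nonnegative and nonincreasing, and $\gamma_t\le1/w_t$. Summation by parts, with $w_0=0$, gives
$$\sum_{t=1}^T\gamma_t\big(\psi(z^*)-\psi(\tilde z^t)\big)\le CB\sum_{t=1}^T\gamma_t(w_t-w_{t-1})\le CB\ell_T .$$
Since $E_1(z^*)\le C$, the claim follows from (7) and (1). ∎

### D.3 Proof for Theorem 3.5

**(a)** For $w\ge K_0$, Lemma D.2 gives $\Delta(s,T)\le C(1+Te^{-cw})$, and we apply (6). For $w<K_0$, the bound is trivial.

**(b)** For large $K$, we have $Te^{-cw}\le1$. Suppose that $[1,t]$ is good and $t\le T$. Lemma D.2 and (7) give
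$$c\|z^{t+1}-z^e\|^2\le E_1(z^e)/w+C/w .$$
By (1), $E_1(z^e)/w$ involves only the local decisions at points with $z^e[p_j]>0$. It therefore tends to zero as $z^1\to z^e$. So, for small $\rho$ and large $K$, the interval $[1,t+1]$ is good. By induction, $\Delta(s,T)\le C$ for all $s$, and (6) applies.

**(c)** Take $z^e=z^*$. Let $K\ge\max\{2,K_0,2/c\}$ be an integer, and put $t_0=K^2$. Then
$$\sum_{t\le T}e^{-cw_t}\le\sum_t\big(e^{-c\sqrt t}+t^{-2}\big)\le C.$$
We show that $\Delta(s,t)\le B\ell_t$ for all $s\le t\le T$, with $B$ independent of $K$.

Up to time $t_0$ we have $w_t=\sqrt t$, so (9) gives $\Delta(s,t)\le B_1\ell_t$. If $[t_0,t]$ is good, Lemma D.2 gives $\Delta(s,t)\le B_2\ell_t$ for $s\ge t_0$. Set $B=1+B_1+B_2$.

Now take $K$ so large that the bound of Lemma D.3 is at most $\rho_0^2$ whenever the weight is at least $K/2$. Suppose that the claim holds up to time $t-1$, where $t\ge t_0$. Then Lemma D.3 shows that $[t_0,t]$ is good, so the claim holds at time $t$.

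The theorem follows from (6). We have also shown that
$$\|z^t-z^*\|^2\le C\ell_t/w_t\qquad(t\le T+1), \tag{13}$$
with $C$ independent of $K$. ∎

## E Proof for Theorem 3.7

Take $z^\circ=z^*$. This equilibrium is regular, so (13) holds. Fix a large $K$; from now on, constants may depend on it. Let $v^*\in M$ be the state of $z^*$. It is the gradient of $\psi$ at $z^*$ in the coordinates $S$.

Every exit is suboptimal against $z^*$. By (13) and Lemma D.1, there is a constant $t_1\ge K^2$ such that $\nu_t=0$ for $t_1\le t\le T+1$. At these times all essential entries of $u^t$ are positive, so $h^t_S=0$ for $t_1\le t\le T$. We may assume $T\ge t_1$, and we write $v^t=u^t_S\in M$. The main step is to show that
$$Q^t_S=w_tv^*+O(1)\qquad(t\le T+1). \tag{14}$$
In Steps 1 to 3, everything is restricted to $S$.

**Step 1: a moving center.** Suppose that $d\in V$ and $PF(d)=0$. By Lemma 2.1, $z^*\pm sd$ are equilibria for small $s$, so optimality of $z^*$ gives $\langle v^*,d\rangle=0$. Since $PF$ is skew-symmetric on $V$, there is $z'\in V$ with $PF(z')=-Pv^*$.

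Let $\mathbf A_\gamma$ be the matrix of the payoff $f(z)+\gamma\langle v^*_x,x\rangle-\gamma\langle v^*_y,y\rangle$, written bilinearly by using the root constraints. Its operator satisfies $PF_\gamma(z)=P(F(z)+\gamma v^*)$ on the affine hull of $\mathcal Z_S$. So $z^\gamma=z^*+\gamma z'$ satisfies $PF_\gamma(z^\gamma)=0$. For small $\gamma$, this profile has a state $v^\gamma\in M$ that is smooth in $\gamma$. Put
$$\xi_t=w_tP(v^t-v^{\gamma_t}),\qquad\kappa_t=w_tP(v^{\gamma_t}-v^*).$$

The vector $\kappa_t$ is $w_t\gamma_t$ times a Lipschitz function of $\gamma_t$. Also, $2w_t\gamma_t=(w_{t+1}^2-w_t^2)-\gamma_t^2$ is a difference of bounded monotone sequences. Hence $\kappa_t$ is bounded and has bounded total variation. By (13), $\|\xi_t\|\le Cw_t^{2/3}$. The numbers
$$\omega_t=\gamma_tw_t^{-4/3}+(\gamma_t-\gamma_{t+1})+\|\kappa_{t+1}-\kappa_t\|+w_t^2e^{-cw_t}$$
satisfy $\sum_{t=t_1}^T\omega_t\le C$.

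**Step 2: a centered energy.** Let $\Phi$ and $G$ be the free map and the energy of Lemma C.1 for the matrix $\mathbf A_{\gamma_t}$ and the step $\eta=1/w_t$. By skew-symmetry, $\Phi$ preserves $\langle\theta,z^{\gamma_t}\rangle$. So $G(\theta)-\langle\theta,z^{\gamma_t}\rangle$ is conserved up to $O(e^{-cw_t})$. It is also invariant under $V^\perp$. For small $\zeta\in V$, define
$$g_t(\zeta)=G(v^{\gamma_t}+\zeta)-G(v^{\gamma_t})-\langle\zeta,z^{\gamma_t}\rangle .$$

Both $g_t$ and its gradient vanish at zero. For the part coming from $H$, this follows from $\nabla H=z$. In the remaining terms, $PF_\gamma(z^\gamma)=0$ lets us replace $x,y$ by $x-x^\gamma,y-y^\gamma$, up to an additive constant. Each term is then a product of two factors that vanish at $v^\gamma$.

The Hessian of $H$ at $v^*$ is positive definite on $V$. Indeed, by (1),
$$H(v^*+\zeta)-\langle\zeta,z^*\rangle=\tfrac12\sum_j\mu_j(v^*)\|v_j(v^*+\zeta)-v^*_j\|^2\ge c\|\zeta\|^2,$$
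where the inequality uses $P(v(v^*+\zeta)-v^*)=\zeta$. The Hessian of $g_t$ at zero differs from it by $O(1/w_t)$.

Define $W_t(\xi)=w_t^2g_t(\xi/w_t)$. For large $K$ and small $\|\xi\|/w_t$, we obtain
$$c\|\xi\|^2\le W_t(\xi)\le C\|\xi\|^2,\qquad\|\nabla W_t(\xi)\|\le C\|\xi\|. \tag{15}$$
By (13), all points used below lie in this range.

By Lemma C.1, $|g_{t+1}-g_t|\le C\omega_t$ on a fixed complex ball. Both functions vanish to second order, so the Schwarz lemma improves this to $C\omega_t\|\zeta\|^2$. Moreover, $\partial_w\big(w^2g_t(\xi/w)\big)=O(\|\xi\|^3/w^2)$, because the quadratic part does not depend on $w$. For $\|\xi\|\le Cw_t^{2/3}$, it follows that
$$|W_{t+1}(\xi)-W_t(\xi)|\le C\omega_t\|\xi\|^2. \tag{16}$$

**Step 3: one iteration.** Let $\xi^+=w_tP(\Phi(v^t)-v^{\gamma_t})$. Then $\|\xi^+\|\le C\|\xi_t\|$ and $W_t(\xi^+)\le W_t(\xi_t)+C\omega_t$. By (3),
$$w_{t+1}P(v^{t+1}-v^*)=w_tP(v^t-v^*)-PF_{\gamma_t}(x^{t+1},y^t).$$
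The right side becomes $w_tP(\Phi(v^t)-v^*)=\xi^++\kappa_t$ if $x^{t+1}$ is replaced by $x(\Phi(v^t))$.

Player 1's block does not involve $x^{t+1}$, so there the two expressions agree. In that block,
$$P(v^{t+1}-\Phi(v^t))=-\frac{\gamma_t(\xi^++\kappa_t)}{w_tw_{t+1}}.$$
Hence $\|x^{t+1}-x(\Phi(v^t))\|\le C\gamma_t(1+\|\xi_t\|)/w_t^2$. For both blocks together,
$$\|\xi_{t+1}-\xi^+\|\le C\omega_t(1+\|\xi_t\|).$$
With (15) and (16), this gives
$$1+W_{t+1}(\xi_{t+1})\le(1+C\omega_t)\big(1+W_t(\xi_t)\big).$$

Since $\sum_t\omega_t\le C$ and $w_{t_1}\le\sqrt{t_1}$, the sequence $\xi_t$ is bounded. Now $v^t=v\big(v^*+(\xi_t+\kappa_t)/w_t\big)$, so $\|v^t-v^*\|\le C/w_t$. This proves (14) for $t\ge t_1$. For $t<t_1$ it is trivial.

**Step 4: the exploitability.** By (3) and (14), for every $s\le T$,
$$-P\sum_{t=s}^Tl^t_S=(w_{T+1}-w_s)Pv^*+O(1).$$
Taking $s=1$ for UA, or summing over $s$ for LA, gives
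$$-PF(\bar z^T)_S=\bar\gamma^TPv^*+O(1/T).$$

The theorem is trivial for bounded $T$. For large $T$, (13) shows that $\bar z^T$ is close to $z^*$. By Lemma 2.1, all best responses to it then lie in $\mathcal Z_S$. Hence
$$\epsilon(\bar z^T)=\langle F(z^*),\bar z^T\rangle+\max_{z\in\mathcal Z_S}\langle-F(\bar z^T),z-z^*\rangle .$$
The first term is $O(1/T)$, because $\tilde z^t\in\mathcal Z_S$ for $t\ge t_1$. The second is $D^*\bar\gamma^T+O(1/T)$. ∎
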